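\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Optimality of continuized acceleration]{Continuized Nesterov Acceleration Has the Optimal Constant in the Limit of Many Asynchronous Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

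\begin{document}

\begin{abstract}
On convex functions, continuized Nesterov acceleration has expected error at most $2LR^2/t^2$, twice the error of the best synchronous method. We show that this factor cannot be recovered in the asynchronous setting. Suppose that the variables form $n$ blocks of unrestricted dimension, that the function is $L$-smooth in each block, and that the block gradients are delivered by independent Poisson clocks of rate one. Then every randomized algorithm has worst-case expected error at least $(2-2/n-o(1))LR^2/t^2$ as $t\to\infty$. For $\mu$-strongly convex functions, in the limit of large $n$ and large $L/\mu$, the exponent $\sqrt{\mu/L}$ of the original analysis can be multiplied by $\sqrt2$ and by nothing larger. The lower bounds also hold for block coordinate methods with independent uniform sampling, and show that the classical guarantee $2n^2LR^2/k^2$ is asymptotically sharp up to a factor $1-1/n$. The hard function is the value of a regularized optimal stopping problem on a tree.
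\end{abstract}

\maketitle

\section{Introduction}

The complexity of smooth convex minimization with full gradients is now known exactly, constants included. When gradients arrive one block at a time and in random order, as in asynchronous computing and randomized coordinate descent, it has been known only up to a constant factor. This paper determines that factor when the number of blocks is large.

Let $f:(\R^D)^n\to\R$ be convex and differentiable, with a minimizer $x_*$ at distance at most $R$ from the starting point. We call $f$ \emph{block $L$-smooth} if, for all $x$ and all $h$ supported on a single block,
\begin{equation*}
f(x+h)\leq f(x)+\langle\nabla f(x),h\rangle+\frac L2\Vert h\Vert^2\,.
\end{equation*}
For $n=1$ this is the usual smoothness. We also consider $\mu$-strongly convex functions, for which $f-\frac\mu2\Vert\cdot\Vert^2$ is convex, and we write $q=\mu/L$.

For $n=1$, the method of \citet{nesterov1983,nesterov2003} guarantees an error $2LR^2/k^2$ after $k$ gradients, and a rate $(1-\sqrt q)^k$ under strong convexity. Neither is optimal. The optimized gradient method achieves $(1+o(1))LR^2/k^2$ \citep{drori2014,kim2016}, and the triple momentum method achieves $(1-\sqrt q)^{2k}$ \citep{vanscoy2018}. In high dimension, no deterministic method does better \citep{drori2017,drori2022}.

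\citet{berthier2021} proposed the \emph{continuized} acceleration, in which gradient steps are triggered by a Poisson clock. They proved the bound $2LR^2/t^2$ and the rate $\exp(-\sqrt q\,t)$, which carry Nesterov's constants and not the optimal ones. With a single clock the loss is avoidable, since one can count the ticks and run an optimal discrete method. The continuized method is, however, motivated by distributed problems with many clocks, and its guarantees extend to coordinate descent \citep{even2021}. We ask how far these guarantees can be improved when each block has its own clock.

The same question arises in discrete time. Accelerated coordinate descent \citep{nesterov2012,allenzhu2016,nesterov2017} guarantees $2n^2LR^2/k^2$ after $k$ block gradients, and the optimized variant of \citet{park2024} has the same leading constant. Lower bounds built from quadratic functions give the right order of magnitude \citep[see][]{hannah2019}. The best constants we know of come from placing the functions of \citet{drori2017} and \citet{drori2022} in one block. They leave open whether the synchronous gains survive.

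We prove that they do not. For $n\geq2$ and arbitrary randomized algorithms, the best leading constant in front of $LR^2/t^2$ lies between $2(1-1/n)$ and $2$. As $q\to0$, the best exponent lies between $(1-o(1))\sqrt{2q}$ and $(1+o(1))\sqrt{2qn/(n-1)}$. The table summarizes the situation.

\begin{center}
\begin{tabular}{lcc}
\hline
 & constant in $LR^2/t^2$ & exponent divided by $\sqrt q$\\
\hline
guarantee of \citet{berthier2021} & $2$ & $1$\\
optimum with full gradients (deterministic) & $1$ & $2$\\
optimum with $n\to\infty$ clocks (this paper) & $2$ & $\sqrt2$\\
\hline
\end{tabular}
\end{center}
\smallskip

The algorithm may use function values, query any points, and know all the ticks in advance. There are two restrictions: the algorithm does not choose which block is delivered, and the dimension of the blocks may grow with $t$.

Our contribution is the lower bound. From Drori and Taylor we take the idea of defining a hard function as a quadratically regularized maximum of affine functions. The new ingredient is to replace their chain of coordinates by a tree, and their simplex by the set of randomized stopping rules on this tree.

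\medskip\noindent
\textbf{Notations.} We write $x^i$ for the $i$-th block of $x$, and $\nabla_if$ for the gradient with all blocks except the $i$-th set to zero. The letter $t$ is a time, $k$ counts queries, and $j,l$ are levels of the tree.

\medskip\noindent
\textbf{Structure of the paper.} Section~\ref{sec:reminders} gives the upper bounds. Section~\ref{sec:lower} states the lower bounds and explains the construction. Section~\ref{sec:discrete} treats discrete time. Complete proofs are in the appendices.

\section{Reminders on continuized acceleration with several clocks}
\label{sec:reminders}

Let $N_1,\dots,N_n$ be independent Poisson processes of rate $1$. Starting from $x_0=z_0$, the continuized method is
\begin{align}
\diff x_t&=\eta_t(z_t-x_t)\,\diff t-\gamma_t\sum_{i=1}^n\nabla_if(x_{t-})\,\diff N_i(t)\,,\label{eq:x}\\
\diff z_t&=\eta_t'(x_t-z_t)\,\diff t-\gamma_t'\sum_{i=1}^n\nabla_if(x_{t-})\,\diff N_i(t)\,.\label{eq:z}
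\end{align}
For $n=1$ this is the process of \citet{berthier2021}.

\begin{thm}[Upper bounds]
\label{thm:upper}
Let $f$ be convex and block $L$-smooth.
\begin{enumerate}
\item With $\eta_t=2/t$, $\eta_t'=0$, $\gamma_t=1/L$ and $\gamma_t'=t/(2L)$,
\begin{equation*}
\E f(x_t)-f(x_*)\leq\frac{2L\Vert x_0-x_*\Vert^2}{t^2}\,.
\end{equation*}
\item Let $f$ also be $\mu$-strongly convex, $\mu>0$. Put $\eta=\frac{\sqrt{2q}}{1+\sqrt{2q}}$ and $\rho=\eta-\eta^2/2$. With $\eta_t=\eta$, $\eta_t'=\eta/2$, $\gamma_t=1/L$ and $\gamma_t'=1/(L\eta)$,
\begin{equation*}
\E f(x_t)-f(x_*)\leq\frac1{2\rho}\Big(f(x_0)-f(x_*)+\frac\mu2\Vert x_0-x_*\Vert^2\Big)e^{-\rho t}\,.
\end{equation*}
\end{enumerate}
\end{thm}

A short proof is in Appendix~\ref{ap:upper}. The first part is the argument of \citet{berthier2021} and \citet{even2021}. In the second part, $\rho=\sqrt{2q}\,(1-O(\sqrt q))$. The gain of $\sqrt2$ comes from subtracting a quadratic from the Lyapunov function, a device known from the analysis of the triple momentum method. A constant-factor gain for the single-clock process also appears in \citet{hermant2025}. We claim no new technique in Theorem~\ref{thm:upper}.

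\section{Lower bounds for all asynchronous algorithms}
\label{sec:lower}

Fix a time $t$. Let $K$ be the total number of ticks of $N_1,\dots,N_n$ in $[0,t]$, and let $i_1,\dots,i_K$ be the blocks that tick, in order.

\begin{definition}
\label{def:risk}
An \emph{algorithm} successively chooses points $y_1,\dots,y_K\in(\R^D)^n$. After choosing $y_k$, it receives $f(y_k)$ and $\nabla_{i_k}f(y_k)$. It then outputs a point $y_{K+1}$. Each choice is a measurable function of the previous answers, of the whole trajectories of the clocks, and of an independent random seed. It may depend on $n,D,t,q$. The \emph{minimax error} is
\begin{equation*}
\cR_n(t,q)=\inf_{\text{algorithms}}\ \sup_{D,\,f}\ \E f(y_{K+1})-f(x_*)\,,
\end{equation*}
where $f$ ranges over the block $1$-smooth, $q$-strongly convex functions that have a minimizer with $\Vert x_*\Vert\leq1$. The value $q=0$ corresponds to convex functions.
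\end{definition}

By rescaling, the minimax error for general $L$ and $R$ is $LR^2\,\cR_n(t,\mu/L)$. The function $f$ is fixed before the clocks are drawn.

\begin{thm}[Lower bounds]
\label{thm:lower}
Let $n\geq2$.
\begin{enumerate}
\item For all $t>1$,
\begin{equation*}
\cR_n(t,0)\geq\Big(1-\frac1n\Big)\big(1-11\,t^{-1/3}\big)\,\frac2{t^2}\,.
\end{equation*}
\item For all $0<q\leq10^{-6}$ and $t\geq0$,
\begin{equation*}
\cR_n(t,q)\geq\frac q2\,e^{-\sigma t}\,,\qquad\text{where}\quad\sigma=\big(1+12\,q^{1/4}\big)\sqrt{\frac{2nq}{n-1}}\,.
\end{equation*}
\end{enumerate}
\end{thm}

Theorem~\ref{thm:upper} gives $\cR_n(t,0)\leq2/t^2$. Hence $t^2\,\cR_n(t,0)\to2$ when $n$ and $t$ tend to infinity, at any relative speed. For $q>0$, writing $x_0-x_*$ as the average of $n$ single-block vectors shows that $f(x_0)-f(x_*)\leq nLR^2/2$. Hence $\cR_n(t,q)\leq\frac{n+q}{4\rho}e^{-\rho t}$, and $\sigma/\rho\to1$ as $n\to\infty$ and $q\to0$.

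\begin{proof}[Sketch]
The proof is in Appendices~\ref{ap:function}--\ref{ap:parameters}. Here we explain informally where the factor $2$ comes from.

In the classical construction, each query reveals one new coordinate. Let $f_j$ be the best error before coordinate $j$ is revealed, and let $c_j$ be the size of the gradient along this coordinate. Convexity forces the $j$-th coordinate of $x_*$ to be at least $f_j/c_j$. If $f_j-f_{j+1}\approx b\,c_j^2$, optimizing the sequence under the constraint $\sum_j(f_j/c_j)^2\leq R^2$ gives $f_t\approx R^2/(bt^2)$. So the adversary wants $b$ to be small.

With full gradients, smoothness forces $b\geq1/L$ to leading order. Switching the old gradient off costs $c_j^2/(2L)$, and switching the new one on costs as much. With many blocks, the new gradient can be spread over $n-1$ other blocks, and block smoothness hardly constrains it. The second cost is then divided by $n-1$, so that $b\approx\frac1{2L}\frac n{n-1}$.

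Each piece of the new gradient is revealed by a different clock and needs its own successors, so the coordinates form a tree. The gradient must sit on the boundary of the revealed subtree, whatever this subtree is. Such a boundary is a stopping rule for a random descent of the tree. We therefore define the function as a maximum over randomized stopping rules. Along each fixed branch, the algorithm still advances by one level per unit of time.
\end{proof}

For $n=2$, the first part of Theorem~\ref{thm:lower} gives only the constant $1$. Another choice of parameters raises it to $(1+\sqrt2)/2$ (Remark~\ref{rem:two}). Thus the constant of the optimized gradient method is out of reach for every $n\geq2$.

\section{Discrete time: randomized block coordinate descent}
\label{sec:discrete}

Let $\widetilde\cR_n(k,q)$ be the minimax error of Definition~\ref{def:risk} when the number of queries is a fixed integer $k$ and $i_1,\dots,i_k$ are independent and uniform in $\{1,\dots,n\}$.

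\begin{thm}[Lower bounds in discrete time]
\label{thm:discrete}
Let $n\geq2$.
\begin{enumerate}
\item For all $k>n$,
\begin{equation*}
\widetilde\cR_n(k,0)\geq\big(1-11\,(n/k)^{1/3}\big)\,\frac{2n(n-1)}{k^2}\,.
\end{equation*}
\item For all $0<q\leq10^{-6}$ and $k\geq0$, with $\sigma$ as in Theorem~\ref{thm:lower},
\begin{equation*}
\widetilde\cR_n(k,q)\geq\frac q2\Big(1-\frac\sigma n\Big)^k\,.
\end{equation*}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:parameters}. In comparison, \citet{allenzhu2016} and \citet{nesterov2017} show that $\widetilde\cR_n(k,0)\leq2n^2/k^2$. With independent uniform sampling, no method can therefore improve the leading constant of accelerated coordinate descent by more than a factor $1-1/n$.

\section{Conclusion}

With many asynchronous blocks, the constant $2$ of the continuized acceleration is the minimax constant of the problem. Its strongly convex exponent can be improved by a factor $\sqrt2$ and asymptotically no further. In both cases the two-variable process \eqref{eq:x}--\eqref{eq:z} attains the optimum in the limit, so a global counter, function values and unlimited memory bring no gain at leading order.

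We have not determined the exact constant for a fixed $n\geq2$. For $n\geq3$, our instances have dimension exponential in $t$, and we do not know whether this is necessary. The theorems do not cover algorithms that choose the order of the blocks, such as cyclic methods.

\appendix

\section{The hard function}
\label{ap:function}

\subsection{Definition}

Let $m=n-1$ and let $M\geq1$ be an integer. Let $\cT$ be the complete $m$-ary tree with levels $1,\dots,M$. Assign the root to block $1$, and assign the $m$ children of a node of block $i$ to the $m$ blocks other than $i$, one to each. We write $|w|$ for the level of a node $w$, $w^-$ for its parent, and $\pi_w=m^{1-|w|}$.

A \emph{ray} is a path from the root to a leaf. For a family $(Y_w)_{w\in\cT}$, we write $Y_j$ for its value at level $j$ of a uniformly random ray. We write $\Av$ for the average over this ray, and $\Av_w$ for the average over the rays through $w$. Thus $\sum_w\pi_wY_w=\Av\sum_jY_j$. For $x\in\R^\cT$ we use the rescaled coordinates $X_w=x_w/\sqrt{\pi_w}$, so that $\Vert x\Vert^2=\Av\sum_jX_j^2$.

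The parameters of the construction are $\mu\geq0$, $\theta\in(0,1)$, positive numbers $a_1,\dots,a_M$, and positive numbers $c_1\geq\dots\geq c_M$. For $1\leq j\leq M$, set
\begin{equation*}
\Lambda_j=\frac{c_j^2}{1-\theta^2}\,,\qquad\Lambda_{M+1}=0\,,\qquad\lambda_j=\Lambda_j-\theta^2\Lambda_{j+1}\,.
\end{equation*}
Then
\begin{equation}
\label{eq:lambda}
\lambda_j\geq c_j^2\qquad\text{and}\qquad\sum_{l=j}^M\theta^{2(l-j)}\lambda_l=\Lambda_j\,.
\end{equation}
For $p\in\R^\cT$, define
\begin{equation*}
P_w=P_{w^-}+p_w\,,\qquad W_w=\theta W_{w^-}+p_w\,,\qquad g_w=c_{|w|}p_w+\mu a_{|w|}(1-P_{w^-})\,,
\end{equation*}
with $P_{w^-}=W_{w^-}=0$ when $w$ is the root. The set of randomized stopping rules is
\begin{equation*}
\cP=\{p\in\R^\cT:\ p_w\geq0\text{ and }P_w\leq1\text{ for all }w\}\,.
\end{equation*}
On $\cP$ we have $0\leq W_w\leq P_w\leq1$. Finally, let
\begin{equation*}
Q(p)=\frac12\,\Av\sum_j\lambda_jW_j^2\,,\qquad J(x,p)=\Av\sum_jg_j\,(a_j-X_j)-Q(p)\,,
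\end{equation*}
and
\begin{equation*}
\varphi(x)=\max_{p\in\cP}J(x,p)\,,\qquad F(x)=\varphi(x)+\frac\mu2\Vert x\Vert^2\,.
\end{equation*}

The quadratic form $Q$ is positive definite and $\cP$ is a compact polytope. Hence the maximizer $p(x)$ is unique and Lipschitz in $x$. The function $\varphi$ is convex and Lipschitz, and by Danskin's theorem it has the Lipschitz gradient
\begin{equation}
\label{eq:gradient}
\partial_w\varphi(x)=-\sqrt{\pi_w}\,g_w(p(x))\,.
\end{equation}
Let $x_*$ be the point with $X_w=a_{|w|}$. Then $J(x_*,p)=-Q(p)$, so $p(x_*)=0$, $\varphi(x_*)=0$ and $\nabla\varphi(x_*)=-\mu x_*$. Therefore $x_*$ minimizes $F$, and $\Vert x_*\Vert^2=\sum_ja_j^2$.

\subsection{Block smoothness}

\begin{lemma}
\label{lem:smooth}
Let $\beta\geq0$ be such that $\Av\sum_j(\mu a_jP_{j-1})^2\leq2\beta^2Q(p)$ for all $p\in\R^\cT$. Then $\varphi$ is block $L_0$-smooth, with
\begin{equation*}
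L_0=\Big(\sqrt{1+\theta^2/m}+\beta\Big)^2\,.
\end{equation*}
\end{lemma}

\begin{proof}
Fix a block $i$, and let $I_w$ be the indicator that $w$ belongs to it. Let $p\in\R^\cT$. Since $p_j=W_j-\theta W_{j-1}$ and $c_j\leq c_{j-1}$, the Cauchy--Schwarz inequality gives
\begin{equation*}
(c_jp_j)^2\leq\Big(1+\frac{\theta^2}m\Big)\big(c_j^2W_j^2+m\,c_{j-1}^2W_{j-1}^2\big)\,,
\end{equation*}
where the last term is absent for $j=1$. Given the ray up to level $j-1\geq1$, the mean of $I_j$ is $(1-I_{j-1})/m$. Using \eqref{eq:lambda}, we obtain
\begin{equation*}
\Av\sum_jI_j(c_jp_j)^2\leq\Big(1+\frac{\theta^2}m\Big)\Av\sum_j\big(I_j+(1-I_j)\big)c_j^2W_j^2\leq2\Big(1+\frac{\theta^2}m\Big)Q(p)\,.
\end{equation*}
Let $\Gamma$ be the linear part of the affine map $p\mapsto(\sqrt{\pi_w}\,g_w)_w$. By the triangle inequality, the $i$-th block of $\Gamma p$ has squared norm at most $2L_0Q(p)$.

Now let $h$ be supported on block $i$. For $p\in\cP$, put $d=p-p(x)$. The optimality of $p(x)$ gives $J(x,p)\leq\varphi(x)-Q(d)$. Hence, by \eqref{eq:gradient},
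\begin{align*}
J(x+h,p)&=J(x,p)+\langle\nabla\varphi(x),h\rangle-\langle\Gamma d,h\rangle\\
&\leq\varphi(x)+\langle\nabla\varphi(x),h\rangle+\sqrt{2L_0Q(d)}\,\Vert h\Vert-Q(d)\\
&\leq\varphi(x)+\langle\nabla\varphi(x),h\rangle+\frac{L_0}2\Vert h\Vert^2\,.
\end{align*}
It remains to maximize over $p$.
\end{proof}

\subsection{The gradient vanishes below an unexplored node}

We use two conditions on the parameters:
\begin{align}
c_{j-1}a_{j-1}-c_ja_j-\mu a_j^2&>\Lambda_{j-1}-\theta\Lambda_j\,,&&2\leq j\leq M\,,\label{eq:C1}\\
c_ja_j-\mu\sum_{l>j}a_l^2&>\Lambda_j\,,&&1\leq j\leq M\,.\label{eq:C2}
\end{align}
Where $x$ vanishes, the first makes stopping earlier profitable, and the second makes stopping better than never stopping.

\begin{lemma}
\label{lem:zero}
Assume \eqref{eq:C1} and \eqref{eq:C2}. There exists $\delta_0>0$ with the following property. If $|X_w|\leq\delta_0$ at a node $v$ and at all its descendants, then $\partial_w\varphi(x)=0$ for every strict descendant $w$ of $v$.
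\end{lemma}

\begin{proof}
Let $C=c_1+\mu\sum_la_l$. Choose $\delta_0$ so that $2C\delta_0$ is smaller than the gap in each of the inequalities \eqref{eq:C1} and \eqref{eq:C2}. Let $p=p(x)$. For a node $w$ of level $j$, we have $\partial J/\partial p_w=\pi_w\Delta_w$, where
\begin{equation}
\label{eq:Delta}
\Delta_w=c_j(a_j-X_w)-\mu\,\Av_w\sum_{l>j}a_l(a_l-X_l)-\Av_w\sum_{l\geq j}\theta^{l-j}\lambda_lW_l\,.
\end{equation}
If $w$ lies in the subtree of $v$, the terms involving $X$ sum to at most $C\delta_0$ in absolute value.

\emph{Step 1: $p$ vanishes strictly below $v$.} Suppose not. Let $j$ be the largest level of a strict descendant of $v$ with positive mass, and let $u$ be the parent of such a node. Then $u$ lies in the subtree of $v$, and $p$ vanishes strictly below the children of $u$. Let $H\neq\emptyset$ be the set of children of $u$ with positive mass.

For small $s>0$, decrease $p_w$ by $s$ for each $w\in H$, and increase $p_u$ by $s|H|/m$. The total mass of a ray through $H$ does not increase. A ray through another child of $u$ had total mass $P_u<1$. The other rays are unaffected. So the new point lies in $\cP$. The derivative of $J$ along this move is
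\begin{equation}
\label{eq:move}
\frac{\pi_u|H|}m\Big(\Delta_u-\frac1{|H|}\sum_{w\in H}\Delta_w\Big)\,.
\end{equation}

Let $\overline W$ be the mean of $W$ over all children of $u$, and $\overline W_H$ its mean over $H$. Since $W_w=\theta W_u+p_w$ for each child $w$, we have $\overline W_H\geq\overline W\geq\theta W_u$. By \eqref{eq:lambda}, the last average in \eqref{eq:Delta} equals $\Lambda_jW_w$ at a child $w$, and equals $\lambda_{j-1}W_u+\theta\Lambda_j\overline W$ at $u$. These terms contribute to the bracket in \eqref{eq:move} the amount
\begin{align*}
\Lambda_j\overline W_H-\theta\Lambda_j\overline W-\lambda_{j-1}W_u
&\geq\big(\theta(1-\theta)\Lambda_j-\lambda_{j-1}\big)W_u\\
&=-(\Lambda_{j-1}-\theta\Lambda_j)W_u\ \geq\ -(\Lambda_{j-1}-\theta\Lambda_j)\,.
\end{align*}
The bracket is therefore at least
\begin{equation*}
c_{j-1}a_{j-1}-c_ja_j-\mu a_j^2-(\Lambda_{j-1}-\theta\Lambda_j)-2C\delta_0>0\,.
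\end{equation*}
This contradicts the optimality of $p$.

\emph{Step 2: $P_v=1$.} Otherwise, by Step~1, we can increase $p_v$ while staying in $\cP$. With $j=|v|$,
\begin{equation*}
\Delta_v\geq c_ja_j-\mu\sum_{l>j}a_l^2-\Lambda_jW_v-C\delta_0>0
\end{equation*}
by \eqref{eq:C2}, which is again a contradiction.

For a strict descendant $w$ of $v$, we now have $p_w=0$ and $P_{w^-}=1$. Thus $g_w=0$, and we conclude by \eqref{eq:gradient}.
\end{proof}

\section{From the hard function to arbitrary algorithms}
\label{ap:reduction}

\subsection{The revealed subtree}

Let $S_0=\emptyset$, and
\begin{equation*}
S_k=S_{k-1}\cup\{w\text{ in block }i_k:\ w\text{ is the root or }w^-\in S_{k-1}\}\,.
\end{equation*}
These sets depend only on the clocks, and each contains the parents of its elements. If $w$ is in block $i_k$ and $w\notin S_k$, then $w$ has a parent, and the whole subtree of $w^-$ lies outside $S_{k-1}$. Under \eqref{eq:C1} and \eqref{eq:C2}, Lemma~\ref{lem:zero} therefore gives
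\begin{equation}
\label{eq:support}
|X_w|\leq\delta_0\ \text{ for all }w\notin S_{k-1}\quad\Longrightarrow\quad\nabla_{i_k}\varphi(x)\text{ is supported on }S_k\,.
\end{equation}

Fix a ray. Until the ray is exhausted, each query adds its next node with probability $1/n$, independently of the past. The number of its nodes in $S_K$ thus has the law of $\min(Z,M)$. Here $Z$ is binomial with parameters $(k,1/n)$ in the model of Section~\ref{sec:discrete}. In the model of Section~\ref{sec:lower}, $K$ is Poisson with mean $nt$ and independent of the block labels, so $Z$ is Poisson with mean $t$.

\subsection{Random embedding}

For $S\subset\cT$ and $\delta>0$, let
\begin{equation*}
e_\delta(S)=\inf\big\{F(x)-F(x_*):\ |X_w|\leq\delta\text{ for all }w\notin S\big\}\,.
\end{equation*}
Note that $0\leq e_\delta(S)\leq F(0)-F(x_*)$.

\begin{proposition}
\label{prop:reduction}
Assume \eqref{eq:C1} and \eqref{eq:C2}, and let $\varphi$ be block $L_0$-smooth. Let $0<\delta\leq\delta_0$, $L>L_0+\mu$ and $0\leq q\leq\mu/L$. Then
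\begin{equation*}
\cR_n(t,q)\geq\frac{\E\,e_\delta(S_K)}{L\Vert x_*\Vert^2}\,.
\end{equation*}
The same bound holds for $\widetilde\cR_n(k,q)$, with $K=k$.
\end{proposition}

The proof follows the random rotation argument of \citet{woodworth2017}. Distant queries are handled by taking a maximum with a radial function, in the spirit of \citet{diakonikolas2020}.

\begin{proof}
\emph{Step 1: the embedded function.} Let $D$ be large. For each block $i$, draw a uniformly random orthonormal family $(u_w)$ in $\R^D$, indexed by the nodes of this block, and let $U_i$ be the matrix with these columns. The $U_i$ are independent of each other, of the clocks and of the seed. They define a block diagonal isometry $U:\R^\cT\to(\R^D)^n$.

Let $G>0$ be a Lipschitz constant of $\varphi$, and let $B>0$. Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\min(1,\max(s,0)/B)$. Put
\begin{equation*}
\psi(y)=2G\sqrt{\Vert y\Vert^2+B^2}-3GB\,,\qquad
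f_U(y)=\varphi(U^\top y)+\chi\big(\psi(y)-\varphi(U^\top y)\big)+\frac\mu2\Vert y\Vert^2\,.
\end{equation*}
The map $(r,s)\mapsto r+\chi(s-r)$ is convex and nondecreasing in both variables, so $f_U$ is $\mu$-strongly convex. Its gradient is
\begin{equation}
\label{eq:gradU}
\nabla f_U(y)=(1-\chi')\,U\nabla\varphi(U^\top y)+\chi'\,\nabla\psi(y)+\mu y\,,
\end{equation}
where $\chi'$ is evaluated at $\psi(y)-\varphi(U^\top y)$. We have $\Vert\nabla\psi\Vert\leq2G$, $\Vert\nabla^2\psi\Vert\leq2G/B$ and $\chi''\leq1/B$. Along a line with a unit direction in one block, the second derivative of $f_U$ is therefore at most $L_0+\mu+(2G+9G^2)/B$ almost everywhere.

Fix $B$, independently of $D$ and $U$, so large that this quantity is at most $L$ and that $\psi(Ux_*)<0=\varphi(x_*)$. Then $f_U$ is block $L$-smooth. Moreover $f_U(y)\geq F(U^\top y)$, with equality at $y=Ux_*$. So $Ux_*$ minimizes $f_U$, and $\min f_U=F(x_*)$.

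Since $\psi(y)-\varphi(U^\top y)\geq G\Vert y\Vert-3GB-\varphi(0)$, there is a radius $B_1$, independent of $D$ and $U$, such that
\begin{equation}
\label{eq:far}
\Vert y\Vert>B_1\quad\Longrightarrow\quad\chi'=1\quad\text{and}\quad f_U(y)\geq\psi(y)-B/2\geq F(0)\,.
\end{equation}
The function $y\mapsto f_U(\Vert x_*\Vert y)/(L\Vert x_*\Vert^2)$ belongs to the class of Definition~\ref{def:risk}. It thus suffices to show that the expected error of any algorithm on $f_U$, averaged over $U$, is at least $\E\,e_\delta(S_K)-o(1)$ as $D\to\infty$.

\emph{Step 2: a truncated oracle.} Condition on the clocks and the seed, and let $D>K+|\cT|$. Run the algorithm with a modified oracle. At query $k$, this oracle returns the true value $f_U(y_k)$, but computes the block gradient from \eqref{eq:gradU} after setting to zero the coordinates of $\nabla\varphi$ outside $S_k$. Let $y_1,\dots,y_{K+1}$ be the resulting points. Let $\cG_k$ be the $\sigma$-field generated by $U^\top y_1,\dots,U^\top y_k$ and $(u_w)_{w\in S_k}$. By induction, the first $k$ answers and the point $y_{k+1}$ are $\cG_k$-measurable.

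For a block $i$, let $E_k^i\subset\R^D$ be the span of $y_1^i,\dots,y_k^i$ and of the $u_w$ with $w\in S_k$ in block $i$. Given $\cG_k$, the $U_i$ are independent, and the law of $U_i$ is invariant under the orthogonal maps that fix $E_k^i$ pointwise. This holds for $k=0$ and passes from $k-1$ to $k$. Indeed, conditioning on $U_i^\top y_k^i$ preserves invariance under the maps that also fix $y_k^i$, and conditioning on a column $u_w$ preserves invariance under those that also fix $u_w$.

Let $\xi_k^i$ be the normalized component of $y_k^i$ orthogonal to $E_{k-1}^i$, with $\xi_k^i=0$ if this component vanishes. The invariance gives $\E\langle u_w,\xi_k^i\rangle^2\leq1/(D-K-|\cT|)$ for every $w$ in block $i$ and every $k\leq K+1$. Hence
\begin{equation}
\label{eq:zeta}
\zeta^2:=\sum_{i=1}^n\sum_{k=1}^{K+1}\Vert U_i^\top\xi_k^i\Vert^2\qquad\text{satisfies}\qquad\E\,\zeta^2\leq\frac{(K+1)|\cT|}{D-K-|\cT|}\,.
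\end{equation}

\emph{Step 3: unrevealed coordinates are small.} Consider the event
\begin{equation*}
\mathcal E=\Big\{\zeta\leq\tfrac12\ \text{ and }\ 2\zeta B_1\leq\delta\min_w\sqrt{\pi_w}\Big\}\,.
\end{equation*}
We can write $y_k^i=\xi+r$, where $\xi$ is in the span of $\xi_1^i,\dots,\xi_k^i$ and $r$ is in the span of the $u_w$ with $w\in S_{k-1}$ in block $i$. The nonzero vectors among $\xi_1^i,\dots,\xi_k^i$ are orthonormal, so $\Vert U_i^\top\xi\Vert\leq\zeta\Vert\xi\Vert$. On $\mathcal E$, projecting on the orthogonal complement of the range of $U_i$ gives $\Vert y_k^i\Vert\geq\sqrt{1-\zeta^2}\,\Vert\xi\Vert\geq\Vert\xi\Vert/2$. For $w\notin S_{k-1}$ in block $i$, it follows that
\begin{equation*}
|\langle u_w,y_k^i\rangle|=|\langle u_w,\xi\rangle|\leq2\zeta\Vert y_k\Vert\,.
\end{equation*}
So on $\mathcal E$, for each $k\leq K+1$, either $\Vert y_k\Vert>B_1$, or the point $x=U^\top y_k$ satisfies $|X_w|\leq\delta$ for all $w\notin S_{k-1}$.

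\emph{Step 4: conclusion.} For $k\leq K$, the truncated answer equals the true answer, by \eqref{eq:far} in the first case and by \eqref{eq:support} in the second. On $\mathcal E$, the true run therefore coincides with the truncated run. The same alternative for $k=K+1$ gives $f_U(y_{K+1})-\min f_U\geq e_\delta(S_K)$. Here we use \eqref{eq:far} in the first case and $f_U(y)\geq F(U^\top y)$ in the second.

By \eqref{eq:zeta}, Markov's inequality and dominated convergence, the unconditional probability of $\mathcal E$ tends to $1$ as $D\to\infty$. Since $e_\delta$ is bounded, the proposition follows.
\end{proof}

\section{Choice of parameters: proofs of Theorems \ref{thm:lower} and \ref{thm:discrete}}
\label{ap:parameters}

In the discrete model, set $t=k/n$. In both models, $Z$ has mean $t$ and variance at most $t$. For a ray, let $\tau$ be the first level at which it is outside $S_K$, with $\tau=M+1$ if there is none. For every fixed ray, $\tau-1$ has the law of $\min(Z,M)$.

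\subsection{The convex case}

Let $\varepsilon=t^{-1/3}\in(0,1)$, and choose
\begin{equation*}
\mu=0\,,\qquad\theta=1-\varepsilon\,,\qquad M=\lceil(1+\varepsilon)t\rceil\,,\qquad c_j=\frac1{j+\varepsilon^{-2}}\,,\qquad a_j=a=\frac{1+2\varepsilon}{2-\varepsilon}\,.
\end{equation*}
We have $c_j\leq\varepsilon^2$, $c_{j-1}-c_j=c_{j-1}c_j$ and $1-\theta^2=\varepsilon(2-\varepsilon)$. Therefore
\begin{equation}
\label{eq:checkC1}
\Lambda_{j-1}-\theta\Lambda_j=\frac{c_j^2}{1+\theta}+\frac{c_{j-1}^2-c_j^2}{1-\theta^2}
<c_{j-1}c_j\Big(\frac1{1+\theta}+\frac{2\varepsilon^2}{1-\theta^2}\Big)=a\,(c_{j-1}-c_j)\,,
\end{equation}
which is \eqref{eq:C1}. Also $\Lambda_j\leq c_j\varepsilon/(2-\varepsilon)<c_ja$, which is \eqref{eq:C2}. Lemma~\ref{lem:smooth} with $\beta=0$ gives $L_0=1+\theta^2/m<L:=n/(n-1)$.

Let $x$ satisfy $|X_w|\leq\delta$ outside $S_K$. Let $p$ equal $1$ at the first node of each ray outside $S_K$, and $0$ elsewhere. Then $p\in\cP$. Since $F(x_*)=0$, \eqref{eq:lambda} gives
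\begin{equation}
\label{eq:value}
F(x)-F(x_*)\geq J(x,p)\geq\Av\Big[\one_{\tau\leq M}\Big(c_\tau(a-\delta)-\frac{\Lambda_\tau}2\Big)\Big]\,.
\end{equation}
For $\tau\leq M$ and small $\delta$, the inner bracket is at least $c_\tau\big(\frac{1+3\varepsilon/2}{2-\varepsilon}-\delta\big)\geq c_M/2$. By Chebyshev's inequality, $\Prob(Z\geq M)\leq t/(\varepsilon t)^2=\varepsilon$. Hence $\E\,e_\delta(S_K)\geq(1-\varepsilon)c_M/2$.

Since $\varepsilon^{-2}=\varepsilon t\geq1$, we have $M\leq(1+2\varepsilon)t$ and $1/c_M\leq(1+3\varepsilon)t$. As $\Vert x_*\Vert^2=Ma^2$, Proposition~\ref{prop:reduction} bounds the minimax error from below by
\begin{equation*}
\frac{(1-\varepsilon)c_M}{2LMa^2}\geq\frac2{Lt^2}\cdot\frac{(1-\varepsilon)(1-\varepsilon/2)^2}{(1+2\varepsilon)^3(1+3\varepsilon)}\geq\Big(1-\frac1n\Big)(1-11\varepsilon)\,\frac2{t^2}\,.
\end{equation*}
This gives the first part of both theorems. \qed

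\begin{remark}
\label{rem:two}
Keep $\varepsilon$, $M$ and $c_j$ as above, but fix $\theta\in(0,1)$ and take $a=\frac1{1+\theta}+\frac{2\varepsilon^2}{1-\theta^2}$. Then \eqref{eq:checkC1} and \eqref{eq:C2} still hold. For small $\delta$, the inner bracket of \eqref{eq:value} is at least $c_M/(1+\theta)$. Letting $L$ decrease to $L_0$, we get
\begin{equation*}
\liminf_{t\to\infty}\,t^2\,\cR_n(t,0)\geq\frac{1+\theta}{1+\theta^2/(n-1)}\,.
\end{equation*}
For $n=2$ and $\theta=\sqrt2-1$, the right-hand side is $(1+\sqrt2)/2$.
\end{remark}

\subsection{The strongly convex case}

Let $\sigma$ be as in Theorem~\ref{thm:lower}. Put $r=q^{1/4}\leq0.032$ and $\varepsilon=\sqrt\sigma$. Then $\varepsilon\leq r\sqrt{2(1+12r)}\leq5r/3<1$. Let $M$ be arbitrary, and choose
\begin{gather*}
\theta=1-\varepsilon\,,\qquad\alpha=\sqrt{1-\sigma}\,,\qquad b=\frac{1+\varepsilon}{2-\varepsilon}\,,\qquad c=\frac\sigma{2b}\,,\\
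\mu=\frac{c\sigma}2=bc^2\,,\qquad a_j=\alpha^j\,,\qquad c_j=c\,\alpha^j\,.
\end{gather*}

\emph{The two conditions.} The left-hand side of \eqref{eq:C1} is $\alpha^{2j-2}(c\sigma-\mu\alpha^2)>\alpha^{2j-2}bc^2$. Its right-hand side is $\alpha^{2j-2}c^2(1-\theta\alpha^2)/(1-\theta^2)$. This is at most $\alpha^{2j-2}bc^2$, because $1-\theta\alpha^2\leq\varepsilon+\varepsilon^2$. The left-hand side of \eqref{eq:C2} is at least $\alpha^{2j}(c-\mu/\sigma)=\alpha^{2j}c/2$. Its right-hand side is $\alpha^{2j}c\,\varepsilon/(2+2\varepsilon)$, which is smaller.

\emph{Smoothness.} Along a ray, $P_j=W_j+\varepsilon\sum_{l<j}W_l$, so
\begin{equation*}
c_jP_j=c_jW_j+\varepsilon\sum_{l<j}\alpha^{j-l}c_lW_l\,.
\end{equation*}
Since $\alpha/(1-\alpha)\leq2/\sigma$, Young's convolution inequality gives $\sum_j(c_jP_j)^2\leq(1+2\varepsilon/\sigma)^2\sum_j(c_jW_j)^2$. For $j\geq2$, we have $\mu a_j=\sigma c_j/2\leq\sigma c_{j-1}/2$. Lemma~\ref{lem:smooth} thus applies with $\beta=\sigma/2+\varepsilon\leq3\varepsilon/2$. As $\mu=\sigma^2/(4b)\leq\varepsilon^4/2$, we obtain
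\begin{equation*}
L_0+\mu\leq\frac n{n-1}\Big(1+\frac{3\varepsilon}2\Big)^2+\frac{\varepsilon^4}2<L:=\frac n{n-1}(1+2\varepsilon)^2\,.
\end{equation*}
Moreover,
\begin{equation*}
\frac\mu L=\frac{n-1}{2n}\,\sigma^2\,\frac{1-\varepsilon/2}{(1+\varepsilon)(1+2\varepsilon)^2}\geq q\,(1+12r)^2(1-6\varepsilon)\geq q\,(1+24r)(1-10r)\geq q\,.
\end{equation*}

\emph{The error.} Strong convexity gives $F(x)-F(x_*)\geq\frac\mu2\Vert x-x_*\Vert^2$. For $\delta<a_M$, this yields
\begin{equation*}
e_\delta(S_K)\geq\frac\mu2\,\Av\sum_{j=\tau}^M(a_j-\delta)^2\,.
\end{equation*}
Apply Proposition~\ref{prop:reduction} and let $\delta\to0$. The minimax error is at least
\begin{equation*}
\frac q2\cdot\frac{\E\,\alpha^{2\min(Z,M)}-\alpha^{2M}}{1-\alpha^{2M}}\,.
\end{equation*}
As $M\to\infty$, this tends to $\frac q2\,\E(1-\sigma)^Z$. The last expectation equals $e^{-\sigma t}$ in the Poisson model and $(1-\sigma/n)^k$ in the discrete model. This gives the second part of both theorems. \qed

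\section{Proof of Theorem \ref{thm:upper}}
\label{ap:upper}

Translate so that $x_*=0$ and $f(x_*)=0$, and write $g=\nabla f(x)$. Let $\mathcal L$ be the generator of $(t,x_t,z_t)$. It is the derivative along the differential equation, plus the sum over $i$ of the increments caused by a tick of clock $i$. If $\Phi\geq0$ and $\mathcal L\Phi\leq-\rho\Phi$ with $\rho\geq0$, then $e^{\rho t}\Phi(t,x_t,z_t)$ is a nonnegative local supermartingale, and hence a supermartingale.

Block smoothness and the orthogonality of the blocks give, for any vector $v$ and scalar $s$,
\begin{gather*}
\sum_i\Big(f\big(x-\tfrac1L\nabla_if(x)\big)-f(x)\Big)\leq-\frac{\Vert g\Vert^2}{2L}\,,\\
\sum_i\big(\Vert v-s\nabla_if(x)\Vert^2-\Vert v\Vert^2\big)=-2s\langle g,v\rangle+s^2\Vert g\Vert^2\,.
\end{gather*}

\subsection{The convex case}

Since $x_0=z_0$, the process is constant until the first tick. Let $\Phi=\frac{t^2}{4L}f(x)+\frac12\Vert z\Vert^2$. Then
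\begin{equation*}
\mathcal L\Phi\leq\frac t{2L}\big(f(x)+\langle g,z-x\rangle-\langle g,z\rangle\big)-\frac{t^2}{8L^2}\Vert g\Vert^2+\frac{t^2}{8L^2}\Vert g\Vert^2=\frac t{2L}\big(f(x)-\langle g,x\rangle\big)\leq0\,.
\end{equation*}
Hence $\frac{t^2}{4L}\E f(x_t)\leq\frac12\Vert x_0\Vert^2$.

\subsection{The strongly convex case}

Let $\nu=L\eta^2/2=\mu(1-\eta)^2$, and
\begin{equation*}
\Phi=f(x)-\frac\nu2\Vert x\Vert^2+\nu\Vert z\Vert^2\,.
\end{equation*}
Since $f(x)\geq\frac\mu2\Vert x\Vert^2$, we have $\Phi\geq(1-\nu/\mu)f(x)=2\rho f(x)$. The three terms of $\Phi$ satisfy
\begin{align*}
\mathcal Lf(x)&\leq\eta\langle g,z-x\rangle-\frac{\Vert g\Vert^2}{2L}\,,\\
\mathcal L\Big(-\frac\nu2\Vert x\Vert^2\Big)&\leq-\nu\eta\langle x,z-x\rangle+\frac\nu L\langle g,x\rangle\,,\\
\mathcal L\big(\nu\Vert z\Vert^2\big)&=\nu\eta\langle z,x-z\rangle-\eta\langle g,z\rangle+\frac{\Vert g\Vert^2}{2L}\,.
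\end{align*}
Adding them gives $\mathcal L\Phi\leq-\rho\langle g,x\rangle+\nu\eta(\Vert x\Vert^2-\Vert z\Vert^2)$. Using $\langle g,x\rangle\geq f(x)+\frac\mu2\Vert x\Vert^2$, we get
\begin{equation*}
\mathcal L\Phi+\rho\Phi\leq\Big(\nu\eta-\rho\,\frac{\mu+\nu}2\Big)\Vert x\Vert^2-\nu(\eta-\rho)\Vert z\Vert^2\,.
\end{equation*}
Both terms are nonpositive, because $\eta(1-\eta)\leq\rho\leq\eta$ and $(\mu+\nu)/2\geq\sqrt{\mu\nu}=\nu/(1-\eta)$. Therefore $2\rho\,\E f(x_t)\leq e^{-\rho t}\big(f(x_0)+\frac\nu2\Vert x_0\Vert^2\big)$, and the claim follows from $\nu\leq\mu$. \qed

\end{document}
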